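# A Nearly Minimax Asynchronous Distributed Inference Method for Gaussian Sparse Regression and Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the timing of workers' replies limits the accuracy of distributed sparse regression and sparse PCA. Each of $m$ machines holds $n$ Gaussian samples in dimension $p$, the target is $s$-sparse, and $\lambda=s\log p/n$ is below a constant. Given a data-independent asynchronous schedule, let $M(I)$ count the master and the workers that complete a round trip inside the time interval $I$. Let $\Psi(\lambda)$ be the largest value of $\prod_l\lambda/M(I_l)$ over partitions of time into intervals. We give a method that does not know the schedule, collects $O(\log m)$ gradients per worker, and has squared error at most $\Psi(C\lambda\log^2m)$. We then prove that no protocol, whatever its messages and local computation, guarantees squared error below $\Psi(c\lambda/\log m)$. The lower bound allows $pn^{1-\alpha}$ bits per worker for a fixed $\alpha\in(0,1/2]$. It assumes that $n$ is large, that $n^{1+\alpha}\le p\le n^{1/\alpha}$, and that $m$, $1/\lambda$ and the number of replies are at most $n^{\alpha/200}$.

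## I. Introduction

When data are spread over many machines, exchanging messages and waiting for them can cost more than computing. One remedy lets a single machine use its own data to model the curvature of the global loss. Another is to stop waiting for slow machines. Ren and Haupt [1] combined the two in the method EDANNI, proved that it converges, and observed on LASSO and sparse PCA that asynchrony speeds it up. Their guarantees require a proximal term that grows with the delay, so they do not explain this gain. We ask the underlying question: given the times at which the workers answer, how accurate can a communication-efficient estimate be?

Consider a star network with a master (machine 1) and workers $2,\dots,m$. Each machine holds $n$ independent samples from one of the following models. The covariance $\Sigma$ and the $s$-sparse vector $x^*\in\mathbb R^p$ are unknown.

- **(R) Sparse regression.** Here $a\sim N(0,\Sigma)$, the spectrum of $\Sigma$ lies in $[1/2,2]$, and $y$ equals $\langle a,x^*\rangle$ plus independent $N(0,1)$ noise. The loss of machine $j$ is $L_j(x)=\frac1{2n}\sum_i(y_{ji}-\langle a_{ji},x\rangle)^2$.
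- **(P) Sparse PCA.** Here $a\sim N(0,\Sigma)$. The top eigenvalue $\sigma_1$ is at most 6 and exceeds the next by at least 1, and $x^*$ is its unit eigenvector. The loss is $L_j(x)=-\frac1{2n}\sum_i\langle a_{ji},x\rangle^2$. Errors are measured up to sign.

Put $\lambda=s\log p/n$. One machine alone achieves squared error of order $\lambda$, and pooling the data gives $\lambda/m$. These rates are minimax when $\log(p/s)\asymp\log p$ [2], [3].

### A. Main Results

Time runs in ticks $0,\dots,T$. A *job* is one round trip from the master to a worker and back. For an interval $I$ of ticks, let $M(I)$ be one plus the number of workers having a job that both starts and returns in $I$. Define

$$\Psi_T(\lambda)=\max_{I_1,\dots,I_k}\ \prod_{l=1}^k\frac{\lambda}{M(I_l)},\tag{1}$$

where the maximum is over partitions of $\{0,\dots,T\}$ into any number of consecutive intervals. We show that the minimax squared error at time $T$ lies between

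$$\Psi_T\big(c\lambda/\log(2m)\big)\qquad\text{and}\qquad\Psi_T\big(C\lambda\log^2(2m)\big).$$

The two sides differ by a factor $O(\log^3m)$ in the local sample size.

The upper bound (Theorem 1) holds on every data-independent schedule when $m\le p$ and $\lambda$ is below a constant. The master's subproblem is a shifted LASSO for (R). For (P) it is combinatorial, and we make no claim about its running time.

The lower bound (Theorem 2) is the main contribution. It holds schedule by schedule in the regime stated in the abstract. Messages are arbitrary, workers may reuse their data, and the number of interactions may grow polynomially in $n$. Each worker may send as many bits as it would take to forward almost $n^{1-\alpha}$ of its samples.

For workers of fixed speeds, the two theorems give the time needed for a given accuracy to within a constant factor, allowing polylogarithmic slack in the accuracy (Corollary 1).

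### B. Related Work

Correcting a local loss by a global gradient goes back to DANE [4]. Wang et al. [5] and Jordan et al. [6] developed this for sparse estimation in synchronous rounds. For $n\gtrsim s^2\log p$, the squared error bound of [5] after $r$ rounds has order $\lambda/m+\lambda(s^2\log p/n)^r$. One-shot sparse regression is studied in [7], and distributed PCA without sparsity in [8]. Our one-step estimate is a standard restricted-eigenvalue argument, close to that for the iterative Hessian sketch [9]. The telescoping gradient estimate comes from variance reduction [10], [11].

The information-theoretic bounds of [12], [13] constrain the number of bits. They reduce to the pooled rate once every machine can send about $p$ numbers. Shamir [14] and Dagan and Shamir [15] treat larger budgets for detecting hidden correlations and are the closest precedents for our lower bound. Their bounds do not depend on a schedule, and the Gaussian result of [15] needs $n\gtrsim p^6$. Acharya et al. [16] separate interactive from noninteractive sparse mean estimation. Lower bounds for rounds and asynchronous time are known for structurally restricted algorithms and in oracle models [17]–[19].

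Our hard instance borrows the tridiagonal chain of Nesterov [20]. Its analysis uses the rectangle property of protocols [21] and a coupling in the spirit of Marton [22].

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|v\|_\diamond=\|v\|+\|v\|_1/\sqrt s$. The average over machines $j\in S$ is $\operatorname{avg}_S$, and $H_S$ is the sample second-moment matrix of their features. Column $v$ of a matrix $Z$ is $Z_v$.

## II. Algorithm

**Assumption 1 (Schedule).** The schedule is a finite set of jobs, fixed independently of the data. Each job starts at a tick and returns at a later tick, both in $\{0,\dots,T\}$. A worker starts a job no earlier than the return of its previous one. Within a tick, the master first receives replies and then starts jobs.

The master keeps reference points $\bar x_0,\dots,\bar x_\kappa$, called *anchors*, with error bounds $\varepsilon_0,\dots,\varepsilon_\kappa$. Initially $\kappa=-1$, and $\varepsilon_{-1}=1$. Each job asks for gradients at all anchors that the worker has not yet seen.

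At tick $t$, let $S_i$ consist of the master and the workers whose gradient at $\bar x_i$ has arrived. Put $S_{\kappa+1}=\{1\}$. These sets decrease with $i$. Set $b^0=0$, and for $t\ge1$ set

$$b^t=\operatorname{avg}_{S_0}\nabla L_j(\bar x_0)+\sum_{i=1}^{\kappa}\operatorname{avg}_{S_i}\big[\nabla L_j(\bar x_i)-\nabla L_j(\bar x_{i-1})\big]-\nabla L_1(\bar x_\kappa).$$

With the absolute constant $C_0$ of Lemma 1 below, the master computes

$$\varepsilon(t)=720\,C_0\sqrt\lambda\sum_{i=0}^{\kappa+1}\frac{\varepsilon_{i-1}}{\sqrt{|S_i|}},\tag{2}$$

$$x^t\in\arg\min_x\ L_1(x)+\langle b^t,x\rangle+h_t(x).\tag{3}$$

For (R), $h_t(x)=\varepsilon(t)\|x\|_1/(120\sqrt s)$. For (P), $h_t$ restricts $x$ to $s$-sparse unit vectors, and for $t\ge1$ also to $\|x-\bar x_0\|\le1/2$. If (3) has no minimizer, set $x^t=0$. There is no proximal term.

Let $\bar\kappa=2+\frac12\log_2m$. Workers clip gradient entries to $[-10,10]$ and round them with error at most $C_0\sqrt{\lambda/(ms)}/(2\bar\kappa)$.

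> **Algorithm 1.** For $t=0,\dots,T$:
>
> **Workers.** Return the rounded gradients at the anchors received with the job.
>
> **Master.**
> 1. Store the arriving replies and compute (2) and (3).
> 2. If $\varepsilon(t)\le\varepsilon_\kappa/2$, append the anchor $x^t$ with bound $\varepsilon(t)$.
> 3. Send each worker that starts a job the anchors it has not yet seen.

## III. Theoretical Analysis

**Theorem 1.** There are absolute constants $c_0,C$ with the following property. Suppose Assumption 1 holds, $2\le m\le p$ and $\lambda\le c_0$. Under (R) or (P), each worker in Algorithm 1 sends at most $Cp\log(2m)\log(mn)$ bits in total. With probability at least $1-1/p$,

$$\|x^t-x^*\|^2\le\Psi_t(\bar\lambda)\quad\text{for all }t\le T,\qquad\bar\lambda=C\lambda\log^2(2m).$$

The proof uses two lemmata. All lemmata are proved in the Appendix. Write $b^*=\mathbb E\nabla L_j(x^*)$, which is $0$ for (R) and $-\sigma_1x^*$ for (P).

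**Lemma 1.** There is an absolute $C_0\ge1$ such that, for $\lambda\le1$ and a fixed nonempty set $S$ of machines, with probability at least $1-p^{-4}$ all $u,v$ satisfy

$$|u^\top(H_S-\Sigma)v|\le C_0\sqrt{\lambda/|S|}\,\|u\|_\diamond\|v\|_\diamond,$$

$$|\langle\operatorname{avg}_S\nabla L_j(x^*)-b^*,v\rangle|\le C_0\sqrt{\lambda/|S|}\,\|v\|_\diamond.$$

**Lemma 2.** Suppose these inequalities hold for $S=\{1\}$, that $C_0\sqrt\lambda\le1/1440$, and that

$$|\langle\nabla L_1(x^*)+b^t-b^*,v\rangle|\le\varepsilon(t)\|v\|_\diamond/240\quad\text{for all }v.\tag{4}$$

For (P), choose the sign of $x^*$ so that $\langle x^0,x^*\rangle\ge0$, and for $t\ge1$ suppose $\|\bar x_0-x^*\|\le1/2$. Then (3) has a minimizer and $\|x^t-x^*\|_\diamond\le\varepsilon(t)$.

**Proof of Theorem 1.** Take $c_0=(1440C_0)^{-2}$. Then $\varepsilon(0)\le1/2$, so $x^0$ is the first anchor. Always $\varepsilon(t)\ge\varepsilon_0/\sqrt m$, and each anchor at least halves the bound. Hence $\kappa+2\le\bar\kappa$, which gives the bit count.

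The sets $S_i$ depend only on the schedule, and each takes at most $m$ values. With probability at least $1-1/p$, Lemma 1 therefore holds for all of them and for all singletons. We work on this event.

We show by induction that $\|x^t-x^*\|_\diamond\le\varepsilon(t)$. The induction hypothesis and Lemma 1 bound the gradient entries at existing anchors by $6+3+3C_0\sqrt\lambda\le10$, so no clipping occurs. Write $\bar x_{-1}=\bar x_{\kappa+1}=x^*$. Without rounding, the vector in (4) equals

$$\operatorname{avg}_{S_0}\nabla L_j(x^*)-b^*\ \pm\sum_{i=0}^{\kappa+1}(H_{S_i}-\Sigma)(\bar x_i-\bar x_{i-1}),$$

with sign $+$ for (R) and $-$ for (P). By Lemma 1, its inner product with $v$ is at most $2C_0\sqrt\lambda\sum_i\varepsilon_{i-1}|S_i|^{-1/2}\|v\|_\diamond$ in absolute value. Rounding adds at most $C_0\sqrt{\lambda/m}\,\|v\|_\diamond$. Thus (4) holds, and Lemma 2 completes the induction.

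It remains to prove $\varepsilon(t)^2\le\Psi_t(\bar\lambda)$, again by induction. With $\Psi_{-1}=1$, definition (1) gives

$$\Psi_t(\bar\lambda)=\max_{0\le t'\le t}\Psi_{t'-1}(\bar\lambda)\,\bar\lambda/M([t',t]).$$

Let $t_i$ be the tick at which anchor $i$ was created, and put $t_{\kappa+1}=t$. Then $|S_i|=M([t_i,t])$. For $i\ge1$, the newest anchor at the end of tick $t_i-1$ was $\bar x_{i-1}$, so step 2 gives $\varepsilon_{i-1}\le2\varepsilon(t_i-1)$. Consequently

$$\varepsilon(t)^2\le4(720C_0\bar\kappa)^2\lambda\,\max_i\frac{\Psi_{t_i-1}(\bar\lambda)}{M([t_i,t])}\le\Psi_t(\bar\lambda).\qquad\blacksquare$$

### A. A Lower Bound for Arbitrary Protocols

**Definition 1.** In a *$B$-bit protocol*, the master starts each job with an arbitrary message, of unlimited size, computed from its data and the replies received so far. The reply is a bit string computed from the worker's data and the messages it has received. Each worker sends at most $B$ bits in total. The master outputs $\hat x$ at tick $T$. All maps are measurable and may use shared randomness and knowledge of the schedule.

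**Assumption 2.** For a fixed $\alpha\in(0,1/2]$ and $R=n^{\alpha/200}$:

1. $n^{1+\alpha}\le p\le n^{1/\alpha}$ and $B\le pn^{1-\alpha}$;
2. $2\le m\le R$, and the schedule has at most $R$ jobs;
3. $1/R\le\lambda\le1/2$.

**Theorem 2.** There are $c>0$ and $n_0$, depending only on $\alpha$, with the following property. Suppose Assumptions 1 and 2 hold and $n\ge n_0$. For each of the models (R) and (P) and every $B$-bit protocol, there is an instance on which

$$\mathbb P\big(\|\hat x-x^*\|^2\ge\Psi_T(\underline\lambda)\big)\ge0.9,\qquad\underline\lambda=c\lambda/\log(2m).$$

**Remark 1.** If $\lambda<1/R$ and $m\le R$, the maximum in (1) is attained by a single interval. It is then the pooled rate of the responding machines, which is covered by [2], [3]. The restriction on $m$ is substantive: very many workers could jointly forward far more than $n$ samples to the master. The exponent $1/200$ is not optimized.

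The instance is a chain of hidden supports. Link $l$ is too weak to be located from $nM(I_l)$ samples, and we show that support $l$ stays hidden until $I_l$ ends. We use a random instance, so we may assume that the protocol is deterministic. Throughout, $n$ is large enough that $R$ dominates all constants and powers of $\log n$ that occur.

**The instance.** Let $I_1,\dots,I_k$ attain $\Psi_T(\underline\lambda)$. Comparison with the one-interval partition gives $\underline\lambda^{k}\ge\underline\lambda/m$, so $k\le\log_2(2m)$. Let $\mathcal W_l$ be the set of workers with a job inside $I_l$. Put

$$d=\Big\lfloor\frac{p-1}k\Big\rfloor,\qquad q=\Big\lfloor\frac{s-1}k\Big\rfloor,\qquad\rho_l^2=\frac{c_1q\log n}{nM(I_l)},\qquad c_1=10^{-8}\alpha^3,$$

and $\rho_{k+1}=0$. For $l\le k$,

$$d\ge nR^{199},\qquad\frac n{R^2}\le q\le n,\qquad\frac{c_1\alpha\lambda}{2kM(I_l)}\le\rho_l^2\le\frac1{100}.\tag{5}$$

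Reserve $k$ disjoint groups of $d$ coordinates, called *layers*. Independently in each layer $l$, choose a uniform ordered tuple of $q$ distinct *hidden* coordinates. Let $u_l\in\mathbb R^d$ equal $1/\sqrt q$ on them and $0$ elsewhere. For a centered Gaussian vector $(g_0,\dots,g_k)$, layer $l$ of one sample is

$$a_l=g_lu_l+(I-u_lu_l^\top)\tilde a_l,$$

with independent standard normal $\tilde a_l$. Unused coordinates are independent standard normals.

**Lemma 3.** The law of $(g_0,\dots,g_k)$ can be chosen, independently of the $u_l$, so that the following hold. Let $\eta_l$ be the conditional mean of $g_l$ given the other $g$'s, and put $\xi_l=g_l-\eta_l$ and $\xi_{k+1}=0$.

(a) Given $g_0$ and the other layers, $a_l\sim N(\eta_lu_l,I)$. Moreover $\eta_l=\eta_l^-+\eta_l^+$, where $\eta_l^-$ and $\eta_l^+$ are independent linear forms in $g_{<l}$ and $g_{>l}$, with variances at most $2\rho_l^2$ and $2\rho_{l+1}^2$.

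(b) $\eta_l$ is a linear combination of $\xi_{l-1},\xi_l,\xi_{l+1}$, and $\eta_l^+$ is one of $\xi_l,\xi_{l+1}$. All coefficients lie in $[0,1]$.

(c) Taking $y=g_0$ gives an instance of (R). Taking $2g_0$ as one further coordinate gives an instance of (P). In both, $x^*$ equals $\varphi u_k$ on layer $k$, with $\varphi^2\ge\frac12\prod_{l\le k}(\rho_l^2/36)$.

**One layer at a time.** Fix $l$ and omit it from the notation where possible. Let $U=(v_1,\dots,v_q)$ be its hidden tuple. Let $\mathcal R$ consist of the other hidden tuples and all machines' data outside layer $l$.

Let $Z^j\in\mathbb R^{n\times d}$ be machine $j$'s data in layer $l$. Let $w^j$, $w^{j,\pm}$ and $\bar\xi^j_l$ in $\mathbb R^n$ list the values of $\eta_l/\sqrt q$, $\eta_l^\pm/\sqrt q$ and $\xi_l/\sqrt q$ over its samples. Given $\mathcal R$, the vectors $w^j,w^{j,\pm}$ are fixed and $U$ is uniform. Given also $U$, the columns $Z^j_v$ are independent with law $N(w^j1_{\{v\in U\}},I)$.

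We reveal part of these data for the analysis. Let $\Pi_1=I$. For $j\in\mathcal W_l$, let $\Pi_j$ be the orthogonal projection onto $w^{j,-}$. For other workers let $\Pi_j=0$. Put $Y^j=(I-\Pi_j)Z^j$ and $\omega^j=(I-\Pi_j)w^j$, and define

$$\Lambda_1(v)=\prod_{j=1}^me^{\langle\Pi_jw^j,Z_v^j\rangle-\|\Pi_jw^j\|^2/2},\qquad\Lambda_j(v)=e^{\langle\omega^j,Y_v^j\rangle-\|\omega^j\|^2/2}\quad(j\ge2).$$

Let $\mathbb P$ be the true law. Let $\mathbb Q$ give $(\mathcal R,U)$ the same law but shift no column of layer $l$. Let $\mathbb P^\circ$ shift only $v_1,\dots,v_{q-1}$. The same protocol is run under all three laws, and

$$\frac{d\mathbb P^\circ}{d\mathbb Q}=\prod_{h<q}\prod_{j=1}^m\Lambda_j(v_h),\qquad\frac{d\mathbb P}{d\mathbb P^\circ}=\prod_{j=1}^m\Lambda_j(v_q).\tag{6}$$

Under $\mathbb P^\circ$, given everything else, $v_q$ is uniform on at least $d/2$ columns.

Number the jobs $e=1,2,\dots$ in order of return, breaking ties in a fixed way. Call a job *relevant* for layer $l$ if it returns by the end of $I_l$. Let $\mathcal F_e=\mathcal F_{l,e}$ be generated by $\mathcal R$, all $\Pi_jZ^j$, and the first $e$ replies.

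Under $\mathbb Q$, given $\mathcal F_0$, the $Y^j$ are independent and standard Gaussian on their subspaces. Call these laws $\gamma_j$. A given string of replies determines the master's messages and so constrains each worker separately. Hence, given $\mathcal F_e$, the $Y^j$ remain independent, with laws $\gamma_j(\cdot\mid C_{j,e})$. Here $C_{j,e}$ is the set of values of $Y^j$ consistent with worker $j$'s replies.

Put $\theta=10c_1\log n$. Let $\mathcal A_{l,0}$ be the event that

$$\sum_j\|\Pi_jw^j\|^2\le\theta,\qquad\|w^j\|^2\le\theta,\qquad R^{-1}\le\Lambda_j(v)\le R\quad\text{for all }j,v.$$

The next lemma couples a worker's data to a nearby matrix about which the replies say nothing under $\mathbb Q$.

**Lemma 4.** We have $\mathbb P(\mathcal A_{l,0}^c)\le1/n$. Let $e$ be a relevant job of worker $j$. From that worker's data, its messages up to job $e$, the projection $\Pi_j$ and fresh randomness, one can generate a matrix $Y'_e$ whose $\mathbb Q$-law given $\mathcal F_e$ is $\gamma_j$. On $\mathcal A_{l,0}$, except with $\mathbb P$-probability $1/n$, the difference $\Delta_e=Y^j-Y'_e$ satisfies:

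(i) $\|\Delta_e\|_F^2\le dnR^{-199}$;

(ii) for every unit vector $x$, at most $2\lceil nR^2\rceil$ columns have $|\langle x,\Delta_{e,v}\rangle|>R/2$.

Set $\delta=R^{-15}$ and $\beta=R^{-110}$. For a relevant job $e$ of worker $j$, define

$$\mathcal A_{l,e}=\big\{\#\{v:|\langle w^j,\Delta_{e,v}\rangle|>\delta\}\le\beta d\big\},\qquad\mathcal G_{l,e}=\bigcap_{e'=0}^e\mathcal A_{l,e'}.$$

These events are functions of $\mathcal R$, the data and the coupling randomness. Their definitions do not involve $U$.

In the next two lemmata, $e$ is relevant or zero, and $\mathcal G=\mathcal G_{l,e}$. A worker's *private variables* are $Y^j$ and its coupling randomness.

**Lemma 5.** There are $(\mathcal F_e,U)$-measurable $r_2,\dots,r_m\in[0,R]$ with the following properties.

(a) Let $J$ be a set of workers. If an integrable $f$ depends only on $\mathcal F_e$, $U$, fresh randomness and the private variables of workers outside $J$, then

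$$\mathbb E^\circ\Big[1_{\mathcal G}f\prod_{j\in J}\Lambda_j(v_q)\Big]=\mathbb E^\circ\Big[1_{\mathcal G}f\prod_{j\in J}r_j\Big].$$

(b) The event $\mathcal H=\{\max_j|r_j-1|>4\delta\}$ satisfies $\mathbb P^\circ(\mathcal G\cap\mathcal H)\le R^{-92}$ and $\mathbb P(\mathcal G\cap\mathcal H)\le R^{-88}$.

**Lemma 6.** Let $j$ be a worker. Let $\Gamma$ be an $n\times n$ matrix determined by $\mathcal F_e$, that worker's data and fresh randomness, with $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le nR^{-89}$. Then

$$\mathbb E\big[1_{\mathcal G}\|\Gamma^{1/2}\bar\xi_l^j\|^2\big]\le R^{-36}.$$

This bound is much smaller than $\delta^2=R^{-30}$. That margin lets us keep the same $\delta$ for every job.

**Proof of Theorem 2.** We first show that, with probability $1-o(1)$, all the events $\mathcal A_{l,e}$ hold. Consider a job $e$ of worker $j$ that is relevant for layer $l$. We bound the probability that $\mathcal A_{l,e}$ fails while all events with smaller job index hold. Let $e'<e$ be the number of replies received when job $e$ starts. There are two cases.

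- If $j\in\mathcal W_l$, the columns of $\Delta_e$ are orthogonal to $w^{j,-}$. Put $\tilde w=w^{j,+}$. It is a combination of $\bar\xi^j_{l'}$ for $l'\in\{l,l+1\}$. The map generating $\Delta_e$ uses hidden tuples only through $\Pi_j$, and so uses only $u_1,\dots,u_{l-1}$.
- If $j\notin\mathcal W_l$, the job started before $I_l$. Hence $l\ge2$, and the first $e'$ jobs are relevant for layer $l-1$. Put $\tilde w=w^j$. It is a combination of $\bar\xi^j_{l'}$ for $l'\in\{l-1,l,l+1\}$. The map generating $\Delta_e$ uses no hidden tuple.

In both cases $\langle w^j,\Delta_{e,v}\rangle=\langle\tilde w,\Delta_{e,v}\rangle$. For each listed $l'\le k$, the matrix $\Delta_e$ is determined by $\mathcal F_{l',e'}$, worker $j$'s data and fresh randomness.

Obtain $\Gamma$ from $\Delta_e\Delta_e^\top/(\beta d)$ by capping its eigenvalues at 1. Set $\Gamma=0$ if Lemma 4(i) fails. Then $\operatorname{tr}\Gamma\le nR^{-89}$. Apply Lemma 6 at index $e'$ to each listed layer, and use Markov's inequality at level $\delta/(3R)$. Outside probability $27R^{-4}$, this gives $\|\Gamma^{1/2}\tilde w\|\le\delta/R$.

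Suppose this bound and Lemma 4(i)–(ii) hold. Write $\tilde w=w'+w''$, where $w'$ is the projection onto the eigenspace of $\Gamma$ for eigenvalue 1. Then

$$\|w'\|\le\delta/R,\qquad\sum_v\langle w'',\Delta_{e,v}\rangle^2\le\beta d\,\delta^2/R^2.$$

At most $2\lceil nR^2\rceil$ columns have $|\langle w',\Delta_{e,v}\rangle|>\delta/2$. At most $4\beta d/R^2$ have $|\langle w'',\Delta_{e,v}\rangle|>\delta/2$. By (5) the total is below $\beta d$, so $\mathcal A_{l,e}$ holds.

A union bound over the first failure now gives total failure probability at most

$$k/n+kR\,(27R^{-4}+1/n)=o(1).$$

Finally take $l=k$, for which every job is relevant, and let $e$ be the last job. Let $\mathcal L$ consist of the $q$ coordinates of layer $k$ where $|\hat x|$ is largest. This set is $\mathcal F_e$-measurable. Since $(1+4\delta)^m\le2$, equation (6) and Lemma 5 give

$$\mathbb P(\mathcal G,\ v_q\in\mathcal L)\le R^{-88}+2R\,\mathbb P^\circ(v_q\in\mathcal L)\le R^{-88}+4Rq/d=o(1).$$

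By symmetry and Markov's inequality, with probability $1-o(1)$ at most $q/2$ hidden coordinates lie in $\mathcal L$.

On this event, compare the smallest magnitude in $\mathcal L$ with $|\varphi|/(2\sqrt q)$. If it is at least that large, $\hat x$ errs by that amount on at least $q/2$ zero coordinates. Otherwise it does so on at least $q/2$ hidden coordinates. For either sign of $x^*$, Lemma 3(c) and (5) yield

$$\|\hat x-x^*\|^2\ge\frac{\varphi^2}8\ge\prod_{l=1}^k\frac{c_1\alpha\lambda}{1152\,kM(I_l)}\ge\Psi_T(\underline\lambda)$$

for a suitable $c$. Averaging over the random instance gives a fixed one. $\blacksquare$

## IV. Examples

### A. Synchronous and Serial Schedules

With $r\ge1$ full synchronous rounds, every interval of two or more ticks has $M=m$. For $\lambda\le1$, therefore,

$$\Psi_r(\lambda)=\max\{\lambda/m,\ \lambda^{r+1}\}.$$

Under the hypotheses of Theorem 2, guaranteeing squared error $\bar\lambda/m$ requires

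$$r+1\ge\log(m/\bar\lambda)/\log(1/\underline\lambda).\tag{7}$$

Suppose instead that the workers are visited one after another, once each. Then $T=m-1$ and $M(I)=|I|$. A partition into $k$ intervals has $\prod_l|I_l|\ge m/k$, so $\Psi_T(\bar\lambda)=\bar\lambda/m$ when $\bar\lambda\le1/2$. One reply per worker, containing $O(\log m)$ gradients, is enough.

### B. Workers with Different Speeds

Let worker $j$ run jobs of duration $\tau_j$ back to back from tick 0, with $\tau_2\le\dots\le\tau_m$. For $2\le m'\le m$, put

$$\Theta(m')=\max_{2\le j\le m'}\ \tau_j\,\frac{\log(m'/\lambda)}{\log(j/\lambda)}.$$

This is the time needed to approach the pooled accuracy of $m'$ machines.

**Corollary 1.** Suppose $\bar\lambda\le\sqrt\lambda/2$ and $\underline\lambda\ge\lambda^2$, as holds when $\lambda\log^4(2m)$ is small enough.

(a) Under the hypotheses of Theorem 1, if $T+1\ge4\Theta(m')$, Algorithm 1 has squared error at most $\bar\lambda/m'$ with probability at least $1-1/p$.

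(b) Under the hypotheses of Theorem 2, if $T+1\le\Theta(m')/4$, every $B$-bit protocol has squared error at least $\underline\lambda/m'$ with probability at least $0.9$ on some instance.

*Proof.* (a) Consider any partition. If some $M(I_l)\ge m'$, its product at $\bar\lambda$ is at most $\bar\lambda/m'$. Otherwise put $j_l=M(I_l)+1\le m'$. Any $2\tau_j$ consecutive ticks contain a job of each of the workers $2,\dots,j$, so $|I_l|<2\tau_{j_l}$. Summing over $l$ gives $\sum_l\log(j_l/\lambda)\ge2\log(m'/\lambda)$. Since $M(I_l)/\bar\lambda\ge(j_l/\lambda)^{1/2}$, the product is at most $\lambda/m'$.

(b) Let $j$ attain $\Theta(m')$. Cut time into $k=\lceil(T+1)/\tau_j\rceil$ intervals of at most $\tau_j$ ticks. Each has $M<j$, so $\Psi_T(\underline\lambda)\ge(\underline\lambda/j)^k$. This suffices if $k=1$. Otherwise $2k\le\log(m'/\lambda)/\log(j/\lambda)$, and $(\underline\lambda/j)^k\ge(\lambda/j)^{2k}\ge\lambda/m'$. $\blacksquare$

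For example, take $\tau_j=j$ and $\lambda\asymp\log^{-5}m$. Then $\Theta(m)=m$, so Algorithm 1 reaches $\bar\lambda/m$ within four job durations of the slowest worker. By (7), in the regime of Theorem 2, every protocol using full synchronous rounds needs order $\log m/\log\log m$ such durations.

## V. Conclusion

For Gaussian sparse regression and sparse PCA under Assumptions 1 and 2, formula (1) describes the best accuracy attainable on a given schedule, up to a polylogarithmic change in the local sample size. A gradient-corrected local loss attains it without knowing the schedule, and much longer messages of any other form do not improve on it. It remains open to remove the logarithmic gap and to extend the lower bound to larger networks.

## Appendix: Proofs of Lemmata

Besides the Bernstein and Pinsker inequalities, we use three standard facts. Here $A^r$ is the closed $r$-neighborhood of $A$, and $\Phi$ is the normal distribution function.

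- **(F1)** An $n\times d$ standard Gaussian matrix has norm above $\sqrt n+\sqrt d+t$ with probability at most $e^{-t^2/2}$ [23].
- **(F2)** For a standard Gaussian measure, $\gamma(A)\ge\Phi(a)$ implies $\gamma(A^r)\ge\Phi(a+r)$ [23].
- **(F3)** If $\nu(A)\le\gamma(A^r)+\epsilon$ for all closed $A$, then $\nu$ and $\gamma$ have a coupling in which the distance exceeds $r$ with probability at most $\epsilon$ [24].

### A. Proof of Lemma 1

For fixed unit $u,v$, each quantity is an average of $n|S|$ independent centered variables of bounded subexponential norm. By Bernstein's inequality, it exceeds $\frac12C_0\sqrt{\lambda/|S|}$ in absolute value with probability at most $2e^{-c'C_0s\log p}$, for an absolute $c'>0$. Take a $1/4$-net of the unit sphere on each support of size $s$. A union bound over at most $(9p)^{2s}$ pairs bounds both quantities by $C_0\sqrt{\lambda/|S|}$ for all $s$-sparse unit vectors, if $C_0$ is large.

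For general $v$, sort the coordinates by magnitude and split them into blocks $v^{(i)}$ of size $s$. Then $\sum_i\|v^{(i)}\|\le\|v\|_\diamond$. Do the same for $u$ and use linearity. $\blacksquare$

### B. Proof of Lemma 2

Put $\epsilon=\varepsilon(t)/240$.

For (R), let $x^*+v$ be any point whose objective in (3) is at most that of $x^*$. Since $\|x^*\|_1-\|x^*+v\|_1\le2\sqrt s\|v\|-\|v\|_1$, condition (4) gives

$$\tfrac12v^\top H_{\{1\}}v\le\epsilon\big(5\|v\|-\|v\|_1/\sqrt s\big).$$

The left side is nonnegative, so $\|v\|_\diamond\le6\|v\|$. Hence $v^\top H_{\{1\}}v\ge(\frac12-36C_0\sqrt\lambda)\|v\|^2\ge\|v\|^2/4$. It follows that $\|v\|\le40\epsilon$ and $\|v\|_\diamond\le240\epsilon$. The sublevel set is thus compact, and a minimizer exists.

For (P), the feasible set is compact and contains $x^*$, and the hypotheses give $\langle x^t,x^*\rangle\ge0$. The vector $v=x^t-x^*$ satisfies $\|v\|_\diamond\le3\|v\|$ and $\langle b^*,v\rangle=\sigma_1\|v\|^2/2$. The eigenvalue gap gives

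$$v^\top(\sigma_1I-\Sigma)v\ge1-\langle x^t,x^*\rangle^2\ge\|v\|^2/2.$$

Comparing objectives yields $0\ge\|v\|^2/4-\frac92C_0\sqrt\lambda\|v\|^2-3\epsilon\|v\|$. Therefore $\|v\|_\diamond\le72\epsilon$. $\blacksquare$

### C. Proof of Lemma 3

Let $K_0$ be the symmetric tridiagonal matrix, indexed by $0,\dots,k$, with unit diagonal and $(K_0)_{l-1,l}=\rho_l$. Its spectrum lies in $[0.8,1.2]$. Let $D$ be the positive diagonal matrix with $D_{ll}^2=(K_0^{-1})_{ll}\in[1,1.25]$. Take $g\sim N(0,K)$ with $K=DK_0D$. Then $K$ is tridiagonal with spectrum in $[0.8,1.5]$, and $\Omega=K^{-1}$ has unit diagonal.

(a) The joint density of $g_0$ and the layers is proportional to

$$\exp\Big(-\tfrac12g_0^2-\tfrac12\sum_l\|a_l\|^2-\sum_{l<l'}\Omega_{ll'}g_lg_{l'}\Big),\qquad g_l=\langle u_l,a_l\rangle\ \ (l\ge1).$$

This gives the conditional law, with $\eta_l=-\sum_{l'\ne l}\Omega_{ll'}g_{l'}$. Since $K$ is tridiagonal, $g_{<l}$ and $g_{>l}$ are independent. Let $\eta_l^-$ and $\eta_l^+$ be the projections of $g_l$ onto their spans. Then $\operatorname{Var}\eta_l^-\le K_{l-1,l}^2/0.8\le2\rho_l^2$, and likewise for $\eta_l^+$.

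(b) We have $\xi=\Omega g$, so every linear form $\eta$ in $g$ equals $\sum_{l'}\operatorname{Cov}(\eta,g_{l'})\xi_{l'}$. Hence

$$\eta_l=K_{l,l-1}\xi_{l-1}+(K_{ll}-1)\xi_l+K_{l,l+1}\xi_{l+1},\qquad\eta_l^+=\operatorname{Var}(\eta_l^+)\,\xi_l+K_{l,l+1}\xi_{l+1}.$$

(c) Given the layers, $g_0$ has variance 1 and mean $-\sum_{l\ge1}\Omega_{0l}\langle u_l,a_l\rangle$. This is an instance of (R). By the cofactor formula and $\det K_0\le1$,

$$|\Omega_{0k}|=\frac{\prod_l\rho_l}{D_{00}D_{kk}\det K_0}\ge0.8\prod_l\rho_l.$$

For (P), the covariance on the span of the extra coordinate and the $u_l$ is the matrix $K'$ obtained by doubling row 0 and column 0 of $K$. On the orthogonal complement it is the identity. Thus $4\le\sigma_1\le6$, and by interlacing all other eigenvalues are at most $1.5$.

The leading unit eigenvector $\phi$ of $K'$ is positive, and it gives an $x^*$ with $1+kq\le s$ nonzero entries. The eigenvalue equation in rows $1,\dots,k$ gives $\|\phi_{>0}\|\le K'_{10}\phi_0/2.5\le\phi_0$, so $\phi_0^2\ge1/2$. It also gives $6\phi_l\ge\rho_l\phi_{l-1}$. Multiplying these inequalities proves the claim. $\blacksquare$

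### D. Proof of Lemma 4

*The event $\mathcal A_{l,0}$.* By Lemma 3(a) and chi-square tail bounds, outside probability $e^{-n^{1/3}}$ every machine satisfies

$$\|w^j\|^2\le4.4c_1\log n,\qquad\|w^{j,-}\|^2\le2.2c_1\log n/M(I_l),$$

and every worker satisfies $\|\Pi_jw^{j,+}\|^2\le n^{-1/2}$. The last bound uses that $\Pi_j$ has rank at most one and is independent of $w^{j,+}$. As $|\mathcal W_l|<M(I_l)$,

$$\sum_j\|\Pi_jw^j\|^2\le8.8c_1\log n+2mn^{-1/2}\le\theta.$$

Fix $U$ and any $\mathcal R$ satisfying the two norm bounds in $\mathcal A_{l,0}$. Whether or not column $v$ is shifted, $\log\Lambda_j(v)$ is normal with variance at most $\theta$ and absolute mean at most $\theta/2$. Therefore

$$\Pr\big(|\log\Lambda_j(v)|>\log R\big)\le2e^{-\log^2R/(8\theta)}\le2p^{-5}.\tag{8}$$

A union bound gives $\mathbb P(\mathcal A_{l,0}^c)\le1/n$. With $\chi=nR^2$, equation (6) also shows that

$$\frac{d\mathbb P}{d\mathbb Q},\ \frac{d\mathbb P^\circ}{d\mathbb Q}\le R^{mq}\le e^{\chi/2}\quad\text{on }\mathcal A_{l,0}.\tag{9}$$

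*The coupling.* Put $B'=2pn^{1-\alpha}\ge2\chi$. A worker has at most $2^B(B+1)^R\le e^{B'/2}$ possible reply sequences. Given $\mathcal F_0$ and the other workers' data, its sequence determines $C_{j,e}$. Hence

$$\mathbb Q\big(\gamma_j(C_{j,e})<e^{-B'}\big)\le e^{-B'/2}.$$

Suppose $\gamma_j(C_{j,e})\ge e^{-B'}$, and let $\nu=\gamma_j(\cdot\mid C_{j,e})$. If $\nu(A)\ge e^{-B'}$, then $\gamma_j(A)\ge e^{-2B'}$. By (F2), $\gamma_j(A^r)\ge1-e^{-B'}$ for $r=(2+\sqrt2)\sqrt{B'}$. Thus (F3) applies with $\epsilon=e^{-B'}$.

For every value of $C_{j,e}$, choose an optimal coupling of $\nu$ and $\gamma_j$ for the continuous cost $\min\{1,(\|Y-Y'\|_F-r)_+\}$. For a bounded continuous cost, optimal couplings can be chosen measurably in the marginals [25, Cor. 5.22]. Draw $Y'_e$ from this coupling conditionally on $Y^j$. Outside $\mathbb Q$-probability $2e^{-\chi}$,

$$\|\Delta_e\|_F^2\le(r+1)^2\le16B'\le dnR^{-199}.$$

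*Property (ii).* Put $n_1=\lceil\chi\rceil$. Suppose $n_1$ columns of a matrix have inner product above $R/4$ in absolute value with one unit vector. Then they form a submatrix of norm above $R\sqrt{n_1}/4$. For a matrix with law $\gamma_j$, (F1) bounds the probability of this by $d^{n_1}e^{-n_1R^2/128}\le e^{-\chi}$. Apply this to both $Y^j$ and $Y'_e$.

So (i) and (ii) hold outside $\mathbb Q$-probability $4e^{-\chi}$, and (9) transfers the bound to $\mathbb P$. $\blacksquare$

### E. Proof of Lemma 5

Write $\mathcal G$ as the intersection of an $\mathcal F_0$-event and events $\mathcal G^j$ for $j\ge2$. Here $\mathcal G^j$ consists of the bounds on $\Lambda_j$ and the events $\mathcal A_{l,e'}$ for worker $j$'s jobs $e'\le e$. Given $\mathcal F_e$, it depends only on that worker's private variables. We work on the $\mathcal F_0$-event throughout.

By (6), the workers' private variables are independent under $\mathbb P^\circ$ given $(\mathcal F_e,U)$. Let $\nu_j$ be worker $j$'s conditional law, further conditioned on $\mathcal G^j$. It does not depend on $v_q$. Define

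$$r_j(v)=\mathbb E_{\nu_j}\Lambda_j(v),\qquad r_j=r_j(v_q),$$

with value 1 if $\mathcal G^j$ has conditional probability zero. Part (a) follows from conditional independence.

*The bound under $\mathbb P^\circ$.* By (9), the event that $\mathcal G$ holds and $\mathbb Q(\mathcal G^j\mid\mathcal F_e)<e^{-\chi}$ has $\mathbb P^\circ$-probability at most $e^{-\chi/2}$. When $\mathbb Q(\mathcal G^j\mid\mathcal F_e)\ge e^{-\chi}$, the law $\nu_j$ has density at most $R^{2q}e^\chi\le e^{2\chi}$ relative to the conditional $\mathbb Q$-law.

Let $Y'$ be the coupled matrix from worker $j$'s latest job among the first $e$. If there is none, let $Y'=Y^j$. Under $\nu_j$, the law of $Y'$ has relative entropy at most $2\chi$ with respect to $\gamma_j$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. By Pinsker's inequality, the squared total variation distances of the columns $Y'_v$ from their Gaussian law sum to at most $\chi$. The definition of $\mathcal G^j$ also gives

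$$\sum_v\nu_j\big(|\langle\omega^j,Y^j_v-Y'_v\rangle|>\delta\big)\le\beta d.$$

Consequently, for all but

$$\chi R^2/\delta^2+\beta dR/\delta\le2dR^{-94}$$

columns, both the total variation distance and the displayed probability are at most $\delta/R$. Fix such a column $v$, and let

$$\psi(z)=\min\big\{R,\ e^{\langle\omega^j,z\rangle-\|\omega^j\|^2/2}\big\}.$$

By (8), the Gaussian mean of $\psi$ lies in $[1-\delta,1]$. Hence $\mathbb E_{\nu_j}\psi(Y'_v)\in[1-2\delta,1+\delta]$. Now $r_j(v)=\mathbb E_{\nu_j}\psi(Y^j_v)$, and $\log\psi$ is 1-Lipschitz in $\langle\omega^j,z\rangle$. Therefore

$$e^{-\delta}(1-3\delta)\le r_j(v)\le e^\delta(1+\delta)+\delta,$$

so $|r_j(v)-1|\le4\delta$. Since $v_q$ is uniform,

$$\mathbb P^\circ(\mathcal G\cap\mathcal H)\le m\big(4R^{-94}+e^{-\chi/2}\big)\le R^{-92}.$$

*The bound under $\mathbb P$.* Write $\mathcal H_{e'}$ for the event $\mathcal H$ at index $e'$. At index 0 the columns are independent, and (8) gives $|r_j-1|\le4\delta$. So $\mathcal H_0$ does not occur.

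From $e'-1$ to $e'$, only the replying worker's $r_j$ changes. On $\mathcal G_{l,e'}\setminus\mathcal H_{e'-1}$ we therefore have $\Lambda_1(v_q)\prod_jr_j\le2R^2$ at index $e'$. By (6) and part (a),

$$\mathbb P(\mathcal G\cap\mathcal H)\le\sum_{e'=1}^e\mathbb P\big(\mathcal G_{l,e'}\cap\mathcal H_{e'}\setminus\mathcal H_{e'-1}\big)\le R\cdot2R^2\cdot R^{-92}\le R^{-88}.\qquad\blacksquare$$

### F. Proof of Lemma 6

Put $\zeta_v=Z^j_v-w^j$, so that $\bar\xi_l^j=q^{-1}\sum_h\zeta_{v_h}$. The hidden coordinates are exchangeable, and neither $\mathcal G$ nor $\Gamma$ is defined using $U$. The expectation to be bounded therefore equals $\mathbb E[1_{\mathcal G}X]$, where $X=\langle\zeta_{v_q},\Gamma\bar\xi_l^j\rangle=X_1+X_2$ and

$$X_1=\frac{\zeta_{v_q}^\top\Gamma\zeta_{v_q}}q,\qquad X_2=\langle\zeta_{v_q},\mu\rangle,\qquad\mu=\frac1q\,\Gamma\sum_{h<q}\zeta_{v_h}.$$

*The contribution of $\mathcal H$.* Under $\mathbb P$, the matrix $W=[\zeta_{v_1},\dots,\zeta_{v_q}]$ is standard Gaussian. Exchangeability, (F1) and (5) give

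$$\mathbb EX^2\le\mathbb E\|W\|^4/q^2=O(R^4).$$

By Cauchy–Schwarz and Lemma 5(b), $\mathbb E[1_{\mathcal G\cap\mathcal H}|X|]=O(R^{-42})$.

*Change of measure.* Put $F=\Lambda_1(v_q)\Lambda_j(v_q)$, which is at most $R^2$ on $\mathcal G$. By (6) and Lemma 5(a),

$$\mathbb E[1_{\mathcal G\setminus\mathcal H}X]=\mathbb E^\circ\Big[1_{\mathcal G\setminus\mathcal H}(X_1+X_2)F\prod_{i\ne1,j}r_i\Big].\tag{10}$$

Let $\zeta$ be the matrix of all $d$ columns $\zeta_v$. Under $\mathbb P^\circ$ and on $\mathcal G$, it differs from a standard Gaussian matrix by at most $\sqrt{d\theta}$ in norm. Thus $\mathbb E^\circ[1_{\mathcal G}\|\zeta\|^4]=O(d^2\log^2n)$. Also $\mathbb E^\circ\|\mu\|^4=O(n^2/q^2)$, because $\|\Gamma\|\le1$. Averaging over the uniform $v_q$ gives

$$\mathbb E^\circ[1_{\mathcal G}X_1]\le\frac2{dq}\,\mathbb E^\circ\big[1_{\mathcal G}\|\zeta\|^2\operatorname{tr}\Gamma\big]\le R^{-86},$$

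$$\mathbb E^\circ[1_{\mathcal G}X_2^2]\le\frac2d\,\mathbb E^\circ\big[1_{\mathcal G}\|\zeta\|^2\|\mu\|^2\big]\le R^4.$$

The part of (10) containing $X_1$ is therefore at most $2R^{-84}$.

*Expansion over workers.* With indices ranging over workers other than $j$, let

$$\mathcal T=1+\sum_i(r_i-1)+\sum_{i<i'}(r_i-1)(r_{i'}-1)=\sum_{|J|\le2}c_J\prod_{i\in J}r_i.$$

The constants satisfy $\sum_J|c_J|\le2m^2$. Outside $\mathcal H$ we have $|\prod_ir_i-\mathcal T|\le(4m\delta)^3$, and everywhere $|\mathcal T|\le2R^4$. By Cauchy–Schwarz and Lemma 5(b), the part of (10) containing $X_2$ differs from $\mathbb E^\circ[1_{\mathcal G}X_2F\mathcal T]$ by at most

$$R^2\cdot R^2\big((4R\delta)^3+2R^4R^{-46}\big)=66R^{-38}.$$

*Terms with at most two further workers.* Fix $|J|\le2$. Use Lemma 5(a) to replace each $r_i$ by $\Lambda_i(v_q)$, and then average over $v_q$. This gives

$$\mathbb E^\circ\Big[1_{\mathcal G}X_2F\prod_{i\in J}r_i\Big]=\mathbb E^\circ\big[1_{\mathcal G}\langle\mu,\Xi_J\rangle\big],$$

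where

$$\Xi_J=\frac1{d-q+1}\sum_{v\notin\{v_1,\dots,v_{q-1}\}}\zeta_v\prod_{i\in J\cup\{1,j\}}\Lambda_i(v).$$

Condition on $v_1,\dots,v_{q-1}$ and on an $\mathcal R$ satisfying the norm bounds in $\mathcal A_{l,0}$. The summands are then independent. The product of the $\Lambda_i(v)$ is the likelihood ratio of a Gaussian shift of squared length at most $4\theta$. The component of that shift on machine $j$ is exactly $\Pi_jw^j+\omega^j=w^j$. So each summand has mean zero and second moment at most $e^{4\theta}(n+\theta)\le Rn$.

It follows that $\mathbb E^\circ[1_{\mathcal G}\|\Xi_J\|^2]\le2Rn/d\le2R^{-198}$. Since $\mathbb E^\circ\|\mu\|^2\le R^2$, we obtain $|\mathbb E^\circ[1_{\mathcal G}X_2F\mathcal T]|=O(R^{-96})$.

The four contributions sum to at most $R^{-36}$ for large $n$. $\blacksquare$
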